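\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\M}{\mathrm{M}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\textbf{A Short Proof of the Accessibility Criterion}\\
\textbf{for Continuous-Mixture Identifiability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Powers and Xu (2025) proposed \emph{generating-function accessibility} as a criterion for transferring continuous-mixture identifiability between two kernels. We give a short proof of their theorem that needs no Jacobian and treats both directions at once. The original argument relies on two unstated assumptions: that the change of parameters preserves null sets, and that the mixtures have moment-generating functions. Our proof requires nothing further. Two counterexamples show that the theorem becomes false if either assumption is omitted, so it cannot be proved exactly as printed. We also show that its five original applications remain valid for arbitrary mixing densities.
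\end{abstract}

\section{Introduction}

\noindent In risk analysis and the geosciences, heterogeneity is often modeled by letting the parameter of a kernel distribution vary at random. Inference about that heterogeneity requires \emph{identifiability}: the mixture must determine the mixing distribution. Classical results include those of Feller (1943) for the Poisson kernel and Teicher (1961) for additively closed families. Tallis and Chesson (1982) discuss the general problem in terms of mappings, and Le et al.\ (2026) study the mixture operator on measures, including for translation families under homeomorphic changes of parameter.

Powers and Xu (2025) introduced a way to pass from one kernel to another. They call two kernels \emph{generating-function (GF) accessible} if their moment-generating functions (MGFs) agree after separate changes of parameter and argument. Their Theorem 1 asserts that all continuous mixtures of one such kernel are identifiable exactly when all those of the other are. Their proof, the only one known to us, supposes that two mixing densities give the same mixture, passes to MGFs, and constructs two new densities by the multivariate change-of-variables formula.

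We keep their idea of averaging the MGF identity, but apply the standard device of transporting distributions instead of densities. No density then has to be computed, and one identity gives both directions, mixture by mixture.

A qualification is necessary. The original proof uses two assumptions that are absent from the printed statement, and without them that statement is false. What we prove is therefore the theorem under those assumptions, which covers every case to which the original argument applies.

Section 2 fixes the terminology. Section 3 states the assumptions and proves the theorem. Section 4 gives the two counterexamples, on which the proof does not depend.

\section{Identifiable Continuous Mixtures}

\noindent Let $X\mid\alpha\sim P_{\alpha}$ and $Y\mid\beta\sim Q_{\beta}$ be measurable kernels on $\mathbb{R}$, discrete or continuous, whose free parameters range over Borel sets $\mathcal{A},\mathcal{B}\subseteq\mathbb{R}^{k}$. Fixed parameters are suppressed. Mixing distributions $\mu$ on $\mathcal{A}$ and $\nu$ on $\mathcal{B}$ generate the mixtures
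\begin{equation}
P_{\mu}=\int_{\mathcal{A}}P_{\alpha}\,\mu(d\alpha),\qquad Q_{\nu}=\int_{\mathcal{B}}Q_{\beta}\,\nu(d\beta).
\end{equation}
A mixture is \emph{continuous} if its mixing distribution has a probability density function (PDF); that is, if it gives no mass to Lebesgue-null sets.

\subsection{Identifiability}

\noindent In the usual sense, a continuous mixture is identifiable if no two distinct mixing distributions with PDFs generate it. Powers and Xu (2025) exclude only pairs having PDFs that differ at every point of a $k$-dimensional region, which we take to mean a set with nonempty interior. We call such a pair \emph{separated}. Equivalently, there is a region that has no non-null Borel subset on which the two distributions have the same restriction. (The equivalence holds because a PDF may be altered on a null set.)

Every result and example below holds under both definitions of identifiability.

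\subsection{Moment-Generating Functions}

\noindent For a distribution $R$, write $\M[R](s)=\int e^{sx}R(dx)\in(0,\infty]$. We say that $R$ \emph{has an MGF} if this function is finite on some interval $[0,\delta)$. Like the original proof, ours uses the standard uniqueness property (see, e.g., Chareka, 2007):\medskip

(U) If $\M[R]=\M[R']<\infty$ on some interval $[0,\delta)$, then $R=R'$.\medskip

\noindent Indeed, both transforms are continuous on the strip $0\leq\operatorname{Re}s<\delta$ and holomorphic in its interior. They therefore agree on the whole strip, and on the imaginary axis they are the characteristic functions (CFs).

\section{Generating-Function Accessibility}

\subsection{Definition}

\noindent \textbf{Definition 1} (Powers and Xu, 2025)\textbf{:} The kernel $Q$ is \emph{GF accessible} from $P$ if there are homeomorphisms\footnote{Powers and Xu speak of continuous one-to-one mappings and treat the relation as symmetric, so their mappings are onto and have continuous inverses.} $\eta:\mathcal{A}\rightarrow\mathcal{B}$ and $\xi:[0,\epsilon_{1})\rightarrow[0,\epsilon_{2})$ such that
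\begin{equation}
\M[Q_{\eta(\alpha)}](\xi(s))=\M[P_{\alpha}](s)\qquad\textrm{for all }\alpha\in\mathcal{A},\ s\in[0,\epsilon_{1}).\label{kernel}
\end{equation}

The two assumptions implicit in the original proof are as follows.\medskip

(A) Both $\eta$ and $\eta^{-1}$ map null sets to null sets.

(B) The mixtures whose identifiability is in question have MGFs.\medskip

\noindent Assumption (A) follows from the Jacobian formula that Powers and Xu apply to $\eta$ in their equation (4), and by symmetry to $\eta^{-1}$. That formula gives $\eta(N)$ the measure $\int_{N}|\det\mathbf{J}_{\eta}|\,d\alpha$, which vanishes for null $N$. Assumption (B) is used when they treat equality of mixtures and equality of their MGFs as equivalent, in their equation (3) and in their last step.

\subsection{Main Result}

\noindent Write $\eta\mu$ for the distribution of $\eta(\alpha)$ when $\alpha\sim\mu$.\medskip

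\noindent \textbf{Theorem 1:} Let $Q$ be GF accessible from $P$, with $\eta$ satisfying (A). Then, among mixtures having MGFs, all continuous mixtures of $Q$ are identifiable if and only if all continuous mixtures of $P$ are. More precisely, each such mixture $P_{\mu}$ is identifiable if and only if $Q_{\eta\mu}$ is.\medskip

\noindent \textbf{Proof:} Both sides of (\ref{kernel}) are nonnegative, so taking expectations over $\alpha\sim\mu$ gives, for every $\mu$,
\begin{equation}
\M[Q_{\eta\mu}](\xi(s))=\M[P_{\mu}](s).\label{mixed}
\end{equation}
As $\xi$ is a homeomorphism, necessarily fixing $0$, the mixture $P_{\mu}$ has an MGF exactly when $Q_{\eta\mu}$ does. In that case, (\ref{mixed}) and (U) give, for every $\mu'$,
\begin{equation}
P_{\mu'}=P_{\mu}\quad\Longleftrightarrow\quad Q_{\eta\mu'}=Q_{\eta\mu}.\label{fibres}
\end{equation}
Thus $\mu'\mapsto\eta\mu'$ is a bijection from the distributions generating $P_{\mu}$ to those generating $Q_{\eta\mu}$. Since $\eta$ and $\eta^{-1}$ preserve null sets and regions,\footnote{For products of nondegenerate intervals, regions are preserved because every nonempty relatively open set contains a ball. For arbitrary parameter sets, use invariance of domain: a continuous injection from an open subset of $\mathbb{R}^{k}$ into $\mathbb{R}^{k}$ has open image. Regions play no part under the usual definition of identifiability.} this bijection and its inverse preserve both possession of a PDF and separation. $\blacksquare$\medskip

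No moment condition is imposed on the competing distribution $\mu'$. Also, (\ref{fibres}) does not use (A), so that assumption is unnecessary if one asks for uniqueness among all mixing distributions.

Replacing $X$ and $Y$ by $-X$ and $-Y$ gives the version of the theorem for Laplace transforms. In that version, (B) is automatic when the kernels are nonnegative.

\subsection{Special Case: Kernels with a Common Random Time}

\noindent Assumption (B) excludes heavy-tailed mixtures, which matter in risk analysis. It can be removed for all five pairs in Section 4 of Powers and Xu (2025). For each pair, there is a kernel $T\mid\alpha$ on $[0,\infty)$ such that $P_{\alpha}$ and $Q_{\eta(\alpha)}$ have CFs $\E[e^{T\psi_{X}(\omega)}\mid\alpha]$ and $\E[e^{T\psi_{Y}(\omega)}\mid\alpha]$, respectively:

\begin{center}
\small
\begin{tabular}{llll}
\hline
$P\rightarrow Q$ & $T\mid\alpha$ & $\psi_{X}(\omega)$ & $\psi_{Y}(\omega)$\\
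\hline
Poisson $\rightarrow$ Normal$(m,\kappa m)$ & constant $\lambda$ & $e^{i\omega}-1$ & $i\omega-\kappa\omega^{2}/2$\\
Gamma $\rightarrow$ Negative Binomial & Gamma$(r,\theta)$ & $i\omega$ & $e^{i\omega}-1$\\
Exponential $\rightarrow$ Laplace & Exponential$(\theta)$ & $i\omega$ & $-\omega^{2}$\\
Laplace $\rightarrow$ Discrete Laplace & Exponential$(\varsigma^{2})$ & $-\omega^{2}$ & $\cos\omega-1$\\
Uniform $\rightarrow$ Diff.\ Error Function & Uniform$(a,b)$ & $i\omega$ & $-\omega^{2}$\\
\hline
\end{tabular}
\end{center}

\noindent The following is essentially an application of Teicher's (1961) theorem on additively closed families. We include the argument.\medskip

\noindent \textbf{Proposition 1:} For these five pairs, Theorem 1 holds without the restriction to mixtures having MGFs.\medskip

\noindent \textbf{Proof:} For $\alpha\sim\mu$, let $L(z)=\E[e^{zT}]$ on $\operatorname{Re}z\leq0$. Each of $P_{\mu}$ and $Q_{\eta\mu}$ has a CF of the form $L\circ\psi$, with $\psi$ from the table. If $\psi(\omega)=i\omega$, this is the CF of $T$. Otherwise, $\psi$ maps $(0,1)$ onto an arc in the open left half-plane, where $L$ is holomorphic, so $L\circ\psi$ determines $L$. In either case, the mixture and the distribution of $T$ determine each other. Hence (\ref{fibres}) holds for all $\mu$ and $\mu'$, and the proof of Theorem 1 concludes as before. $\blacksquare$

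\section{Examples}

\noindent We now show that neither (A) nor (B) can be omitted in general. In each example, $Q$ is GF accessible from $P$, every continuous mixture of $Q$ determines its mixing PDF almost everywhere, and two separated distributions generate the same mixture of $P$.

\subsection{Normal$\boldsymbol{(|\alpha|,1)}$ $\boldsymbol{\rightarrow}$ Singularly Reparametrized Normal}

\noindent Here (B) holds for all mixtures, but (A) fails. Let $\mathcal{A}=\mathcal{B}=(-1,1)$ and $X\mid\alpha\sim\textrm{Normal}(|\alpha|,1)$. The uniform distributions on $(-1,0)$ and $(0,1)$ are separated and generate the same mixture.

Let $G$ be the distribution function of $\sum_{j\geq1}2^{-j}B_{j}$, for independent $B_{j}\sim\textrm{Bernoulli}(1/3)$. This classical singular function is a homeomorphism of $[0,1]$ (see Billingsley, 1995, Section 31). Let $S\subset(0,1)$ consist of the numbers in whose binary expansions the digit 1 has limiting frequency $1/3$. By the strong law of large numbers, $S$ is null, whereas $G(S)$ has Lebesgue measure 1.

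Set $\eta(\alpha)=\alpha$ for $\alpha\leq0$ and $\eta(\alpha)=G(\alpha)$ for $\alpha>0$, and let
\[
Y\mid\beta\sim\textrm{Normal}(V,1),\qquad V=|\eta^{-1}(\beta)|.
\]
Then (\ref{kernel}) holds with $\xi(s)=s$. The distribution of $Y$ determines that of $V$, because the Normal CF has no zeros. If $\beta$ has a PDF, then almost surely
\[
\beta=\begin{cases}
G(V) & \textrm{for }V\in S,\\
-V & \textrm{for }V\notin S.
\end{cases}
\]
The distribution of $V$ thus determines that of $\beta$, and all continuous mixtures of $Q$ are identifiable.

\subsection{Sum of Three-Point Variables $\boldsymbol{\rightarrow}$ Perturbed Random Walk}

\noindent Here $\eta$ is the identity and both kernels' MGFs are finite everywhere, but (B) fails. The construction builds on the classical observation, associated with Gnedenko and Khinchin, that distinct CFs can agree on an interval (see Feller, 1971, Section XV.2).

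Let $\mathcal{A}=\mathcal{B}=[0,\infty)$, and write $\alpha=n+v$ with $n$ an integer and $0\leq v<1$. Put $a_{n}=2$ for even $n$ and $a_{n}=1$ for odd $n$. With independent fair signs $\sigma_{0},\sigma_{1},\ldots$, define $Y\mid\alpha$ by
\[
Y=K+\tfrac{1}{2}v\sigma_{0},\qquad K=a_{n}(\sigma_{1}+\cdots+\sigma_{n}).
\]
Its MGF is $\cosh^{n}(a_{n}t)\cosh(vt/2)$.

The Appendix constructs, for $0\leq a\leq2$, an integer-valued variable $W_{a}$ with $\E[e^{sW_{a}}]=\cosh(a\sinh s)$ for all complex $s$. Let $X\mid\alpha$ be the sum of $n$ copies of $W_{a_{n}}$ and one copy of $W_{v/2}$, all independent. Then (\ref{kernel}) holds with $\xi(s)=\sinh s$, and $P_{\alpha}$ has CF
\begin{equation}
\cos^{n}(a_{n}\theta)\cos(v\theta/2),\qquad\textrm{where }\theta=\sin\omega\in[-1,1].\label{cf}
\end{equation}

We first find an unidentifiable mixture of $P$. Expand $\sqrt{1-z}=\sum_{m\geq0}b_{m}z^{m}$ on $[0,1]$. Here $b_{0}=1$, and the other coefficients are negative with sum $-1$. Put $d_{2m}=b_{m}$ and $d_{2m+1}=-2b_{m}$, so that $\sum d_{n}=0$ and $\sum|d_{n}|=6$. For $|\theta|\leq\pi/2$,
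\begin{equation}
\sum_{n\geq0}d_{n}\cos^{n}(a_{n}\theta)=|\sin2\theta|-2\cos\theta\,|\sin\theta|=0.\label{zero}
\end{equation}
The functions $g^{\pm}(n+v)=\max(\pm d_{n},0)/3$ are PDFs that differ at every point. By (\ref{cf}) and (\ref{zero}), their mixtures have the same CF.

Now suppose that two PDFs generate the same mixture of $Q$, and let $h$ be their difference. The value of $Y$ determines both $K$, the nearest integer to $Y$, and $v=2|Y-K|$. The two joint distributions of $(K,v)$ therefore agree. Hence, for almost every $v$, the sequence $c_{n}=h(n+v)$ is absolutely summable and satisfies
\[
\sum_{n\geq0}c_{n}\Pr\{K=j\mid n\}=0\qquad\textrm{for all }j\in\mathbb{Z}.
\]
Multiplying by $e^{ij\theta}$ and summing over $j$ gives
\[
\sum_{n\textrm{ even}}c_{n}\cos^{n}(2\theta)+\sum_{n\textrm{ odd}}c_{n}\cos^{n}\theta=0\qquad\textrm{for all }\theta\in\mathbb{R}.
\]
Replacing $\theta$ by $\theta+\pi$ preserves the first sum and negates the second, so each vanishes separately. Each is then a power series vanishing on $[-1,1]$, and so every $c_{n}$ is zero. Thus $h=0$ almost everywhere, and all continuous mixtures of $Q$ are identifiable.

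\section{Conclusion}

\noindent The criterion of Powers and Xu (2025) follows from taking one expectation and applying the uniqueness property of MGFs. This matches the mixing distributions of one mixture with those of its counterpart, without differentiating the change of parameters. Assumptions (A) and (B), both implicit in the original proof, belong in the statement, since neither can simply be dropped. Assumption (B) is nevertheless unnecessary in the five original applications, and it would be useful to know precisely which mappings $\xi$ allow its removal.

\section*{Appendix}

\noindent We construct the variable $W_{a}$ of Subsection 4.2. Euler's product
\[
\cosh z=\prod_{j\geq1}\left(1+\frac{4z^{2}}{(2j-1)^{2}\pi^{2}}\right),\qquad z\in\mathbb{C},
\]
and the identity $2\sinh^{2}s=\cosh2s-1$ give
\[
\cosh(a\sinh s)=\prod_{j\geq1}\left(1-p_{j}+p_{j}\cosh2s\right),\qquad p_{j}=\frac{2a^{2}}{(2j-1)^{2}\pi^{2}}.
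\]
For $0\leq a\leq2$, we have $0\leq p_{j}\leq8/\pi^{2}<1$. The $j$th factor is therefore the MGF of a variable $Z_{j}$ that takes each of the values $\pm2$ with probability $p_{j}/2$, and is otherwise $0$.

Take the $Z_{j}$ independent. Since $\sum p_{j}<\infty$, almost surely only finitely many are nonzero, so $W_{a}=\sum Z_{j}$ is an integer. Moreover, for complex $s$,
\[
\E\Big[\exp\Big(|s|\sum_{j}|Z_{j}|\Big)\Big]=\prod_{j\geq1}\left(1+p_{j}(e^{2|s|}-1)\right)<\infty.
\]
Dominated convergence now yields $\E[e^{sW_{a}}]=\cosh(a\sinh s)$.

\end{document}
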